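# Non-Euclidean multidimensional scaling from a bounded number of random distances per point

Claude

*Autonomous unpublished manuscript*

**Running title:** MDS from O(N) random distances.

**Abstract:** We consider $N$ points on an unknown $k$-dimensional space, possibly curved, whose dissimilarities are observed only for a random set of pairs, with mean degree $\delta$. We show that a constant $\delta$ is enough. A polynomial-time algorithm locates all but a fraction $e^{-c\delta}$ of the points and completes their dissimilarity matrix. For a dissimilarity function of smoothness $s$, the error is $O((\log N/\delta N)^{s/2k})$ plus a multiple of the noise level. Apart from the logarithm, this could not be improved even if the space and all the positions were revealed. For geodesic distances on any smooth closed manifold, the error can be made smaller than any power of $1/N$. In place of low rank, we assume that positions are stably determined by dissimilarities to landmarks.

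**Keywords:** multidimensional scaling, landmarks, matrix completion, manifold learning, sparse random graphs

## 1 Introduction

Multidimensional scaling (MDS) infers the geometry of $N$ objects from their pairwise dissimilarities. For a large data set, most of these $N^2$ numbers will never be measured, so it is important to know how few will do.

The Landmark MDS algorithm of de Silva and Tenenbaum [1] needs only $O(N)$ of them. It embeds a few landmark points and triangulates the rest. This works when the data are nearly Euclidean and the user can measure complete rows of the matrix. The authors discuss both restrictions. They show that the method distorts a circle with its arc-length metric [1, Section 4.3]. They also ask what to do when the entries come as a sparse, scattered sample, as with human similarity judgments [1, Section 5.2]. Following [2, 3], they suggest filling the gaps by shortest paths.

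With both restrictions removed, the known methods need more than $O(N)$ entries. Shortest paths through randomly observed pairs approximate distances in a $k$-dimensional cube when the mean degree satisfies $\delta\gg\log^kN$, but their lengths diverge when $\delta\ll\log^kN/(\log\log N)^{2k}$ [4]. Low-rank completion [5] cannot give vanishing error when the dissimilarity has infinite rank. Spectral estimators for general kernels have error bounds that are negative powers of $\delta$ [6, 7]. Methods for reconstructing manifolds from incomplete noisy distances [8–10] use far denser observations.

This paper shows that $O(N)$ random entries suffice. Once $\delta$ exceeds a constant, the error tends to zero as $N$ grows, at essentially the rate available to an observer who knows every position. To our knowledge, no earlier method completes the distances of an unknown curved space with vanishing error at bounded degree.

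The idea is to give each point, as coordinates, its mean dissimilarities to a few *landmark clusters*. A point with $\delta$ observations can estimate these means only to within about $\delta^{-1/2}$. Suppose, however, that we can already predict dissimilarities to within $\varepsilon$. Averaging the residuals then gives the coordinates to within about $\varepsilon\delta^{-1/2}$. Better coordinates give better predictions, and the process can be repeated.

Two difficulties must be overcome. The same few observations have to serve in about $\log N$ rounds. Also, a constant fraction of the points cannot be located at all, and these must not corrupt the others.

Section 2 presents the algorithm and its guarantee, and Section 3 gives examples. Section 4 contains the proofs and a lower bound. Section 5 discusses related work.

## 2 Iterated triangulation

Let $(M,\rho)$ be a compact metric space of diameter at most 1, with a probability measure $\mu$. Let $F:M\times M\to[0,1]$ be symmetric and zero on the diagonal. We call $(M,\mu,F)$ *admissible*, with dimension $k\ge1$ and constant $\kappa\in(0,1)$, if the following hold.

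- **(A1)** $\kappa r^k\le\mu(B(x,r))\le r^k/\kappa$ for all $x$ and $0<r\le1$.
- **(A2)** $|F(x,y)-F(x',y)|\le\rho(x,x')$ for all $x,x',y$.
- **(A3)** For all $x\ne x'$ there is a ball of radius $\kappa$ on which $F(x,\cdot)-F(x',\cdot)$ has constant sign and absolute value at least $\kappa\rho(x,x')$.

Condition (A3) says that any two positions are stably distinguished by some landmark, even if that landmark is moved a little. Every admissible triple has *order* 1. It has *order* $s$, for an integer $s\ge2$, if in addition $(M,\rho)$ is a smooth closed Riemannian $k$-manifold and $F$ is of class $C^s$.

The points $x_1,\dots,x_N$ are drawn independently from $\mu$. Their dissimilarity matrix $D$ is symmetric, with zero diagonal and entries in $[0,1]$, and satisfies $|D_{ij}-F(x_i,x_j)|\le\sigma$. The errors are otherwise arbitrary. After $D$ is fixed, each pair is observed independently with probability $\delta/N$.

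The algorithm has four steps:

1. Select landmark clusters from a coarse estimate of $D$.
2. Triangulate each point using the current table of predicted dissimilarities.
3. Use the residuals to compute landmark coordinates.
4. Build a finer table in these coordinates.

Steps 2–4 are repeated, and a last application of Step 2 gives the output.

Throughout, "with high probability" means with probability tending to 1 as $N\to\infty$. Positive constants $c,C$ depend only on $k$ and $\kappa$. Constants $c',C'$ may also depend, when $s\ge2$, on $s$, on $M$ and on a bound for the $C^s$ norm of $F$.

**Theorem 1** *There is $\delta_0=\delta_0(k,\kappa)$ with the following property. Let $(M,\mu,F)$ be admissible of order $s$, and let $\delta_0\le\delta\le\sqrt N$. With high probability the algorithm returns a set $\hat S$ of at least $(1-e^{-c\delta})N$ points and estimates $\hat D_{ij}$ such that*

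$$\Big(\frac1{N^2}\sum_{i,j\in\hat S}\big(\hat D_{ij}-F(x_i,x_j)\big)^2\Big)^{1/2}\le C'\varepsilon_*,\qquad \varepsilon_*=\sigma+\Big(\frac{\log N}{\delta N}\Big)^{s/2k}.\tag{1}$$

*Its running time is polynomial in $N$.*

**Corollary 2** *Let $M$ be a smooth closed connected Riemannian manifold, sampled from a density bounded above and away from zero. Suppose the observed entries are exact geodesic distances. There are $\delta_0,c>0$, depending only on $M$ and the density, such that the following holds for every $B>0$ and $\delta_0\le\delta\le\sqrt N$. With high probability, a polynomial-time algorithm identifies at least $(1-e^{-c\delta})N$ points and finds every distance between them to within $N^{-B}$.*

The proofs are in Section 4. Some remarks:

- The algorithm is not told $M$, $\mu$ or $F$. It receives $k,s,\delta,\sigma$ and a few tuning constants, which are fixed in Section 4.5.
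- At bounded degree about $e^{-\delta}N$ points have no observations, so some points must be left out. When $\delta\ge C\log N$, none are.
- The output is a complete matrix on $\hat S$, to which any form of MDS can be applied.

**Splitting the data.** Define $d$ by $(1-d/N)^{12}=1-\delta/N$, so that $\delta/12\le d\le\delta$. Give each observed pair twelve Bernoulli$(d/N)$ bits conditioned on not all vanishing, and give every other pair twelve zeros. Draw the diagonal bits separately. This produces six independent $N\times N$ matrices $A^1,\dots,A^6$ with independent Bernoulli$(d/N)$ entries, and $D_{ij}$ is known wherever one of them has a 1. We call $j$ a *partner* of $i$ in $A$ if $A_{ij}=1$.

To *trim* a matrix is to set to zero all rows and columns with more than $2d$ ones. Norms of $N$-vectors are normalised, so $\|e\|_p=(N^{-1}\sum_i|e_i|^p)^{1/p}$. We put $q=k+3$.

**Tables.** A *table* is a finite set $Z$ of *nodes* with a function $f:Z\times Z\to[0,1]$. It has *accuracy* $\eta$ if the nodes $z$ can be given *sites* $\bar z\in M$ which are $\eta$-dense in $M$ and satisfy $|f(z,z')-F(\bar z,\bar z')|\le\eta$. Sites are used only in the analysis.

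The algorithm maintains a table, a set $S$ of points, and a *label* $z_j\in Z$ for each $j\in S$. Put $e_j=\rho(x_j,\bar z_j)$ for $j\in S$, and $e_j=0$ otherwise. For small constants $\beta,\lambda,\theta$, set

$$\varepsilon_t=2^{-t}/\lambda,\qquad\tau_t=\theta\,2^{-t},\qquad h_t=\tau_t^{1/s}.$$

Round $t$ will begin with the following invariant:

**(I$_t$)** The table has accuracy $\lambda\varepsilon_t$, $\ |S|\ge(1-\beta)N$, and $\|e\|_q\le\varepsilon_t$.

Let $T$ be the largest integer with $\tau_T\ge C_0\varepsilon_*$, where $C_0$ is a large constant. If $T<1$, returning all points with $\hat D=0$ satisfies (1). We therefore assume $T\ge1$.

**Probes.** Let $N'$ be the number of points with at least $n_*$ partners in $A^4$, where $n_*$ is a large constant. From these points, in order of index, take disjoint batches of sizes

$$m_t=\lfloor(1-2^{-k/s})N'(h_T/h_t)^k\rfloor,\qquad 0\le t<T.$$

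The members of batch $t$ are the *probes* of round $t$. Each is located a second time, from observations not used before, in order to build the next table.

```
Step 1: select landmark clusters, using A1.
Start with one node, f = 0, and S = all points.
for t = 0, ..., T-1:
    for every point i:
        Steps 2 and 3, both using trimmed A2      -> u(i), or reject
    for every probe i of round t:
        Step 2 using A3, then Step 3 using A4     -> v(i), or reject
    Step 4: build a new table from the v(i), using A5.
    S <- points with u(i) defined; label each with the node assigned to u(i).
Apply Step 2 to every point, using A6.
Output the accepted points and the table entries at their nodes.
```

Figure 1: Pseudocode for iterated triangulation.

### 2.1 Step 1: Selecting the landmark clusters

Keep each 1 of $A^1$ with probability $D_{ij}$, trim, and multiply by $N/d$. Let $\Gamma$ be the best approximation to this matrix of rank at most $r_0$, with rows $\Gamma_i$. Put $L(i)=\{j:\|\Gamma_j-\Gamma_i\|_2\le\alpha\}$. Among the sets $L(i)$ with at least $bN$ members, choose a maximal disjoint family $L_1,\dots,L_n$. Here $r_0,\alpha,b$ are constants, and $n\le1/b$.

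Let $g_j\in\{0,1\}^n$ indicate the cluster containing $j$, if there is one. The *landmark coordinates* of $x\in M$ are

$$\Phi(x)=\frac1N\sum_{j\in S}F(x,x_j)\,g_j.$$

The clusters stay fixed, but $\Phi$ changes with $S$ from round to round.

### 2.2 Step 2: Triangulation with a stability test

Write $\varepsilon=\varepsilon_t$, and let $J$ be the set of partners of $i$ that lie in $S$. Accept $i$ if $|J|\le2d$ and, for all nodes $z,z'$,

$$\frac1d\sum_{j\in J}|f(z,z_j)-f(z',z_j)|\ \ge\ a\Big(\kappa\max_{w\in Z}|f(z,w)-f(z',w)|-(2K+4)\varepsilon\Big).\tag{2}$$

Here $a$ and $K$ are constants. For an accepted point, choose a node $\tilde z_i$ minimising $\sum_{j\in J}|D_{ij}-f(z,z_j)|$.

### 2.3 Step 3: Landmark coordinates from residuals

For an accepted point, put $R_{ij}=D_{ij}-f(\tilde z_i,z_j)$ and compute

$$\frac1N\sum_{j\in S}f(\tilde z_i,z_j)\,g_j+\sum_{j\in S}w_{ij}R_{ij}\,g_j.\tag{3}$$

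In the ordinary pass, $w$ is the trimmed $A^2$ divided by $d$, and the result is called $u_i$. For a probe, $w_{ij}=1/n_*$ on $n_*$ randomly chosen partners in $A^4$ and $w_{ij}=0$ elsewhere. That result is called $v_i$.

### 2.4 Step 4: Building a finer table

Write $h,\tau,m$ for $h_t,\tau_t,m_t$, and consider only accepted probes. Call $v_i$ *typical* if at least $b_1mh^k$ probes have coordinates within $h$ of it, where $b_1$ is a constant. Let $Y$ be a maximal $h$-separated set of typical vectors. For $y,y'\in Y$, put

$$W_y=\{i:|v_i-y|\le8h\},\qquad O_{yy'}=\{(i,j)\in W_y\times W_{y'}:A^5_{ij}=1\}.$$

If $s=1$, the nodes are the elements of $Y$, and $f(y,y')$ is a median of $D_{ij}$ over $O_{yy'}$. A vector $u$ is assigned the nearest node.

If $s\ge2$, proceed as follows.

- By principal component analysis, find the affine $k$-plane that best fits $\{v_i:i\in W_y\}$. Let $\pi_y$ be the orthogonal projection onto it, and let $\Omega_y$ be the disc of radius $8h$ about $\pi_yy$ in this plane.
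- The nodes are the pairs $(y,\omega)$, with $\omega$ in a $\tau$-net of $\Omega_y$.
- Let $P_{yy'}$ minimise $\sum_{O_{yy'}}|D_{ij}-P(\pi_yv_i,\pi_{y'}v_j)|$ over polynomials $P$ of degree less than $s$. The table entry for $(y,\omega),(y',\omega')$ is $P_{yy'}(\omega,\omega')$, clipped to $[0,1]$.
- A vector $u$ is assigned the node $(y,\omega)$ with $y$ nearest to $u$ and then $\omega$ nearest to $\pi_yu$.

### 2.5 Sparseness and computational complexity

The algorithm reads $O(\delta N)$ entries and runs for $O(\log N)$ rounds. Each table has $N^{O(s)}$ nodes. The computations are exhaustive searches over nodes, eigenvalue problems, and linear programs. The total cost is therefore $N^{O(s)}$.

## 3 Examples

The following criterion covers most familiar dissimilarities.

**Proposition 3** *Let $M$ be a closed connected Riemannian $k$-manifold or a convex body in $\mathbb R^k$, and let $\mu$ have a density bounded above and away from zero. Let $F$ be symmetric and Lipschitz, zero on the diagonal and positive off it. Suppose that for every $x$ and every nonzero tangent vector $\xi$ at $x$ there is $y$ such that $F$ is $C^1$ near $(x,y)$ and $\partial_\xi F(x,y)\ne0$. Then $(M,\mu,F)$ is admissible after rescaling $\rho$ and $F$.*

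*Proof.* Only (A3) needs an argument. Suppose it fails with $\kappa=1/j$ at pairs $(x_j,x_j')$, which we may assume converge to $(x,x')$.

If $x\ne x'$, then $F(x,x')-F(x',x')>0$. By continuity, a fixed ball about $x'$ serves for all large $j$, which is a contradiction.

If $x=x'$, we may assume that the direction from $x_j'$ to $x_j$ converges to a unit vector $\xi$. Choose $y$ as in the hypothesis. By the mean value theorem, $(F(x_j,\cdot)-F(x_j',\cdot))/\rho(x_j,x_j')$ converges to $\partial_\xi F(x,\cdot)$ uniformly near $y$. So a fixed ball about $y$ serves for all large $j$, again a contradiction. □

### 3.1 Example: geodesic distances

For $F=\rho$ on a closed manifold, take $y$ a short way from $x$ along the geodesic in direction $\xi$. Thus every closed Riemannian manifold is admissible, whatever its curvature or topology.

This includes the circle of [1, Section 4.3]. Its squared distance function has infinitely many nonzero Fourier coefficients, so no model of fixed rank approximates it with vanishing error. Landmark coordinates still distort the circle, but the distortion is bi-Lipschitz and the table corrects for it.

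### 3.2 Example: other dissimilarities

Proposition 3 applies to $\ell^p$ distances on a convex body for $1<p<\infty$, and to straight-line distances between points of a closed submanifold of Euclidean space. It continues to apply if any of these dissimilarities is replaced by $\varphi\circ F$, where $\varphi$ is $C^1$, $\varphi(0)=0$ and $\varphi'>0$ on $(0,\infty)$. The algorithm does not need to know $\varphi$, so the model of non-metric scaling is covered too.

## 4 Analysis

We must show that each round halves the error. We first prove that landmark coordinates are bi-Lipschitz. We then analyse Steps 2 and 3, for fresh observations and for reused ones, and finally Step 4.

We begin with two standard facts. With high probability $N'\ge c_{n_*}N$, for a constant $c_{n_*}>0$. Since $\delta\le\sqrt N$, every round then has

$$m_th_t^k\ge c'c_{n_*}N^{1/4},\qquad Q_t:=\frac dN(m_th_t^k)^2\ge c'c_{n_*}^2C_0^{2k/s}\log N.\tag{4}$$

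The batches are independent of the positions. By (A1), Chernoff's bound and a union bound over nets, the following holds with high probability for the whole sample and for each batch. If the set in question has $m$ points, then

$$cmr^k\le\#\{i:x_i\in B(x,r)\}\le Cmr^k\quad\text{for all }x\text{ and all }r\le1\text{ with }mr^k\ge N^{1/5}.\tag{5}$$

From now on we condition on the positions, on $D$ and on the row sums of $A^4$, and assume (4) and (5).

Second, let $A$ have independent Bernoulli entries with means at most $d/N$, where $d$ exceeds an absolute constant, and let $A'$ be its trimming. By binomial tail bounds and Chebyshev's inequality, trimming removes at most $N$ ones with high probability. The concentration theorem of Le, Levina and Vershynin [11], applied to the bipartite graph of $A$, gives with high probability

$$\|A'-\mathbb EA\|_{\rm op}\le C\sqrt d.\tag{6}$$

In the lemmas below, the unnamed constants $c,C,c',C'$ do not depend on $\lambda,\theta,n_*,C_0$, or on the constant $\gamma$ of Section 4.4. Note that $\sigma\le\tau_t/C_0\le\lambda\varepsilon_t$ for all $t\le T$.

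### 4.1 Landmark coordinates

**Lemma 4** *There are $r_0,\alpha,b,\beta$, depending only on $k$ and $\kappa$, such that the following holds with high probability if $d\ge C$ and $\sigma\le c$. For every $S$ with $|S|\ge(1-\beta)N$ and all $x,x'$,*

$$c\,\rho(x,x')\le|\Phi(x)-\Phi(x')|\le\rho(x,x').\tag{7}$$

*Proof.* The upper bound follows from (A2).

Let $F_i$ be the vector $(F(x_i,x_j))_j$. By (A2), (A3) and (5), there is $c_1\le1$ with

$$c_1\rho(x_i,x_j)\le\|F_i-F_j\|_2\le\rho(x_i,x_j).$$

Put $\alpha=c_1\kappa/10$. Choose $b$ so that every ball of radius $\alpha/4$ contains at least $2bN$ points, and take $\beta\le\kappa b/6$.

Given $\eta>0$, round the first argument of $F$ to an $\eta$-net. This gives a matrix $F'$, of rank at most some $r_0(\eta)$, within $\eta$ of $[F(x_i,x_j)]$ entrywise. Let $\tilde D$ be the matrix approximated in Step 1. Optimality of $\Gamma$ gives $\|\Gamma-F'\|_{\rm F}^2\le2\langle\tilde D-F',\Gamma-F'\rangle$. Hence, by (6),

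$$\|\Gamma-F'\|_{\rm F}\le2\|D-F'\|_{\rm F}+2\sqrt{2r_0}\,\|\tilde D-D\|_{\rm op}\le\big(2\eta+2\sigma+C\sqrt{r_0/d}\big)N.$$

Take $\eta$ and $\sigma$ small, and then $d$ large. All but $\beta N$ points then satisfy $\|\Gamma_i-F_i\|_2\le\alpha/4$. Call these points *sound*.

Given $x\ne x'$, let $B(y,\kappa)$ be the ball in (A3). At least $bN$ sound points lie in $B(y,\alpha/4)$. If $i$ is one of them, then $L(i)$ contains them all, so $L(i)$ meets some cluster $L_l$. Every $j\in L_l$ has $\|\Gamma_j-\Gamma_i\|_2\le3\alpha$. If $j$ is sound, it follows that $\rho(x_j,y)\le4\alpha/c_1<\kappa$.

The $l$-th coordinate of $\Phi(x)-\Phi(x')$ therefore has absolute value at least

$$\big(\kappa(b-2\beta)-\beta\big)\rho(x,x')\ge\tfrac12\kappa b\,\rho(x,x').\qquad\square$$

### 4.2 Fresh observations

Assume (I$_t$). Fix a $\kappa/2$-net of $M$ with at most $C$ elements. Choose $a$ so that every ball of radius $\kappa/2$ contains at least $4aN$ points. Put $K=a^{-1/q}$, and decrease $\beta$ if necessary so that $\beta\le a$.

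For each net point $y$, let

$$V_y=\{j\in S:\ x_j\in B(y,\kappa/2),\ e_j\le K\varepsilon\}.$$

Markov's inequality gives $|V_y|\ge2aN$. In Step 2, write $\bar e_i=d^{-1}\sum_{j\in J}e_j$, and let $\tilde e_i$ be the distance from $x_i$ to the site of $\tilde z_i$.

**Lemma 5** *(a) If $|J|\le2d$ and $|J\cap V_y|\ge ad$ for every $y$, then $i$ is accepted. (b) Every accepted point satisfies $\tilde e_i\le C(\varepsilon+\bar e_i)$.*

*Proof.* By (A2), (A3) and the accuracy of the table,

$$\kappa\rho(\bar z,\bar z')-4\varepsilon\le\max_w|f(z,w)-f(z',w)|\le\rho(\bar z,\bar z')+2\varepsilon.\tag{8}$$

(a) The ball given by (A3) for $\bar z,\bar z'$ contains $B(y,\kappa/2)$ for some net point $y$. Each $j\in J\cap V_y$ contributes at least $\kappa\rho(\bar z,\bar z')-(2K+2)\varepsilon$ to the sum in (2). The upper bound in (8) now gives (2).

(b) Choose a node $z$ whose site is within $\varepsilon$ of $x_i$. Then

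$$d^{-1}\sum_{j\in J}|D_{ij}-f(z,z_j)|\le6\varepsilon+\bar e_i.$$

The minimiser $\tilde z_i$ obeys the same bound. So for the pair $z,\tilde z_i$, the left side of (2) is at most $12\varepsilon+2\bar e_i$. Now apply (2) and the lower bound in (8). □

Part (b) is deterministic. An accepted point can be badly placed only if its partners are, and this keeps the tails of the errors under control.

For Step 3, note that the vector (3) differs from

$$\Phi(x_i)+\sum_{j\in S}\Big(w_{ij}-\frac1N\Big)R_{ij}g_j\tag{9}$$

by at most $\sigma$, and that

$$|R_{ij}|\le2\varepsilon+\tilde e_i+e_j.\tag{10}$$

**Lemma 6** *Condition on Step 1, on $A^2$ and on the earlier rounds, and assume (I$_t$). Then the probes of round $t$ behave independently. Each is accepted with probability at least $1-Ce^{-cd}$, and*

$$\mathbb E\big[\,|v_i-\Phi(x_i)|^q;\ i\text{ accepted}\,\big]^{1/q}\le C\varepsilon/\sqrt{n_*}+\sigma.$$

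*Proof.* The rows of $A^3$ and $A^4$ belonging to these probes are independent, and only the row sums of $A^4$ have been used so far. Acceptance follows from Lemma 5(a) and Chernoff's bound.

Given $\tilde z_i$, the sum in (9) is the error in the mean of $n_*$ values sampled without replacement. By Hoeffding's comparison theorem [12], each coordinate has $q$-th moment at most what it would have under sampling with replacement. The Marcinkiewicz–Zygmund inequality and (10) then bound the conditional $q$-th moment of the sum by $Cn_*^{-q/2}(\varepsilon+\tilde e_i)^q$.

When $|J|\le2d$, Hölder's inequality gives $\bar e_i^{\,q}\le2^{q-1}d^{-1}\sum_Je_j^q$. The right side has expectation at most $2^{q-1}\varepsilon^q$. Lemma 5(b) completes the proof. □

### 4.3 Reused observations

The labels and the table depend on $A^2$, so the last argument does not apply to the ordinary pass. We need a statement that holds for all labels and tables at once.

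**Lemma 7** *Suppose $d\ge d_0(k,\kappa,\lambda)$. With high probability, the following holds for every $t<T$ and every state satisfying (I$_t$). The ordinary pass accepts at least $(1-\beta)N$ points. If $E_i=|u_i-\Phi(x_i)|$ for accepted points and $E_i=0$ otherwise, then $\|E\|_q\le C\lambda\varepsilon_t$.*

*Proof.* Put $G_{ij}=w_{ij}-1/N$. By (6), $\|G\|_{\rm op}\le C/\sqrt d$. Applying this to the indicator vector of each $V_y$ shows that the hypothesis of Lemma 5(a) fails for at most $CN/d$ points. This proves the first claim.

The absolute row and column sums of $G$ are at most 3. By Riesz–Thorin interpolation, $\|Ge\|_q\le Cd^{-1/q}\varepsilon\le\lambda\varepsilon$. Also $\bar e_i\le\varepsilon+|(Ge)_i|$. Lemma 5(b), (9) and (10) therefore give

$$\tilde e_i+E_i\le C\big(\varepsilon+|(Ge)_i|\big)\tag{11}$$

for accepted points. So it suffices to prove that $E_i\le14\lambda\varepsilon$ for all but $C\lambda^qN$ points.

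*Removing large errors.* Put $H=\lambda^{-q-1}$. Discard the rejected rows and the rows with $\tilde e_i>H\varepsilon$. By (11), there are at most $C\lambda^qN$ of the latter. Next remove the columns outside $S$ and those with $e_j>H\varepsilon$. In a column of the second kind, $|R_{ij}|\le4e_j$ on every remaining row. The total contribution of these columns to the sums (9) is thus at most

$$12\sum_{j:\,e_j>H\varepsilon}e_j\le12N\varepsilon/H.$$

*Rounding.* For each $t$, fix in advance a maximal $\lambda\varepsilon$-separated subset of $M$. Let $p_i$ and $p_j'$ be its elements nearest to the sites of $\tilde z_i$ and $z_j$. Define

$$R'_{ij}=F(x_i,x_j)-F(p_i,p'_j)$$

on the remaining rows and columns, and $R'_{ij}=0$ elsewhere. Then $|R'_{ij}|\le4H\varepsilon$. On the remaining entries $|R_{ij}-R'_{ij}|\le4\lambda\varepsilon$, so replacing $R$ by $R'$ changes each row sum by at most $12\lambda\varepsilon$.

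*A uniform bound.* We claim that with high probability, every matrix $R'$ that can arise in this way satisfies

$$\sum_i\Big|\sum_jG_{ij}R'_{ij}g_j\Big|\le2N\varepsilon/H.\tag{12}$$

The point $p_i$ lies within $(H+1)\varepsilon$ of $x_i$, so by (A1) it has at most $C(H/\lambda)^k$ possible values. The same is true of $p_j'$. Hence there are at most $C_\lambda^N$ matrices $R'$, where $C_\lambda$ does not depend on the scale $\varepsilon$.

Fix one of them, together with sign vectors $\zeta_1,\dots,\zeta_N\in\{\pm1\}^n$. The $g_j$ are independent of $A^2$. So for the untrimmed matrix, the sum

$$\sum_{i,j}\Big(\frac{A^2_{ij}}d-\frac1N\Big)R'_{ij}\,\langle\zeta_i,g_j\rangle$$

has independent centred terms. They are bounded by $4H\varepsilon/d$, and their total variance is at most $16NH^2\varepsilon^2/d$. By Bernstein's inequality, the sum exceeds $N\varepsilon/H$ with probability at most $\exp(-cdN/H^4)$. For large $d$ this survives a union bound over $R'$, the signs and $t$.

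Maximising over the signs bounds the left side of (12) by $N\varepsilon/H$ before trimming. Trimming removes at most $N$ ones, which changes it by at most $4NH\varepsilon/d\le N\varepsilon/H$. This proves (12).

On each remaining row, $E_i$ is now at most $\sigma+12\lambda\varepsilon$ plus a remainder, and the remainders sum to at most $14N\varepsilon/H$. At most $14\lambda^qN$ of them exceed $\lambda\varepsilon$, as required. □

### 4.4 Accuracy of the table

Lemma 7 controls errors only on average, so it would allow a small region of $M$ to be lost entirely. The independence of the probes rules this out.

**Lemma 8** *Assume (7). Suppose the probes behave independently, each is accepted with probability at least $3/4$, and*

$$\mathbb E\big[\,|v_i-\Phi(x_i)|^q;\ i\text{ accepted}\,\big]\le(\gamma\tau)^q.$$

*Let $\gamma,\theta\le c'$, and let $C_0$ be large enough in terms of the other constants. Then for large $N$, with probability at least $1-1/N$, Step 4 produces a table of accuracy $C'\tau$. Moreover, for all $u\in\mathbb R^n$ and $x\in M$, the node $z$ assigned to $u$ satisfies*

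$$\rho(x,\bar z)\le C\big(|u-\Phi(x)|+\tau\big).\tag{13}$$

*Proof.* Call an accepted probe *accurate* if $|v_i-\Phi(x_i)|\le\tau/4$, and a *stray* otherwise. Note that $\tau\le h$. We first prove three counting statements. We use them for finitely many fixed values of $\nu\in(0,1]$, and each fails with probability at most $N^{-2}$.

**(i)** *Every ball of radius $\nu h$ in $M$ contains at least $c\nu^kmh^k$ accurate probes.*

Each probe is accurate with probability at least $1/2$. Apply (5) and Chernoff's bound to the balls of radius $\nu h/2$ about the points of a $\nu h/2$-net. We define $b_1=c4^{-k}$, with this value of $c$.

**(ii)** *Every ball of radius $8h$ in $\mathbb R^n$ contains the coordinates of at most $\gamma mh^k$ strays, and of at most $Cmh^k$ accepted probes.*

Since $|v_i|\le2$, it suffices to treat polynomially many fixed balls $B(y,9h)$. By (5) and (7), at most $Cm(2^jh)^k$ probes have $|\Phi(x_i)-y|\le18\cdot2^jh$. Consider a probe for which $j\ge0$ is the least such integer. If $j=0$, it is a stray with probability at most $(4\gamma)^q$. If $j\ge1$, it can land in the ball only by making an error of at least $2^j\tau$, which has probability at most $(\gamma2^{-j})^q$.

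As $q>k$, the expected number of strays in the ball is at most $C\gamma^qmh^k\le\gamma mh^k/2$. Chernoff's bound and (4) give the first assertion. The accurate probes are counted by (5) and (7).

**(iii)** *For all $x,x'$, at least $c\nu^{2k}Q_t$ ones of $A^5$ join an accurate probe in $B(x,\nu h)$ to one in $B(x',\nu h)$. Each $O_{yy'}$ has at most $CQ_t$ pairs, and at most $C\gamma Q_t$ of them involve a stray.*

The entries of $A^5$ within this batch have not been used before. So (iii) follows from (i), (ii), Chernoff's bound and a union bound over a net and over $Y^2$. This uses (4) with $C_0$ large.

Now let $x\in M$. By (i), the accurate probes in $B(x,h/4)$ have typical coordinates. Hence $\Phi(x)$ is within $2h$ of $Y$. Conversely, since $\gamma<b_1$, (ii) shows that each $y\in Y$ is within $h$ of the coordinates of an accurate probe. Let $x_y$ be the position of that probe, so that $|\Phi(x_y)-y|\le2h$.

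By (7), the accurate members of $W_y$ lie within $Ch$ of $x_y$. Also, if $y$ is the element of $Y$ nearest to $u$, then

$$\rho(x,x_y)\le C\big(|u-\Phi(x)|+h\big).\tag{14}$$

*The case $s=1$.* Here $\tau=h$. Give the node $y$ the site $x_y$. Then (14) gives (13), and with $u=\Phi(x)$ it shows that the sites are $Ch$-dense. By (iii), a majority of the pairs in $O_{yy'}$ consist of two accurate probes. Each such pair has $|D_{ij}-F(x_y,x_{y'})|\le Ch$, so the median satisfies this bound too.

*The case $s\ge2$: charts.* The map $\Phi$ has $C^s$ norm at most $C'$, and by (7) its derivative has singular values at least $c$. Recall that $h\le\theta^{1/s}$ is as small as we please. We claim that $\pi_y$ shortens tangent vectors of $\Phi(M)$ at $\Phi(x_y)$ by at most a factor of 2.

The accurate members of $W_y$ have coordinates within $C'h^2$ of the tangent plane, and the strays within $10h$. So the sum of squared distances to the best-fitting plane is at most $C'(h^2+\gamma)h^2\cdot mh^k$.

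Suppose the claim fails for a unit tangent vector $\xi$. Choose $x'$ with $|\Phi(x')-\Phi(x_y)-h\xi|\le C'h^2$. Then one of $\Phi(x')$ and $\Phi(x_y)$ is at least $h/5$ from the fitted plane. By (i) with $\nu=1/20$, the accurate probes near that point contribute at least $ch^2\cdot mh^k$ to the sum. This is impossible for small $\gamma$ and $\theta$, which proves the claim.

By the inverse function theorem, $\psi_y=\pi_y\circ\Phi$ is a chart on a ball of radius $c'$ about $x_y$, and its image contains $\Omega_y$. Its inverse has Lipschitz constant at most $C$ and $C^s$ norm at most $C'$. Give the node $(y,\omega)$ the site $\psi_y^{-1}(\omega)$, which lies within $Ch$ of $x_y$.

If $|u-\Phi(x)|>h$, then (13) follows from (14). Otherwise $|\Phi(x)-y|\le4h$, so $x$ lies in the chart and $\psi_y(x)\in\Omega_y$. The assigned $\omega$ is then within $2|u-\Phi(x)|+\tau$ of $\psi_y(x)$, and (13) follows again. Taking $u=\Phi(x)$ shows that the sites are $C\tau$-dense.

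*The case $s\ge2$: regression.* Write $\|P\|$ for the supremum norm on $\Omega_y\times\Omega_{y'}$. By Taylor's theorem, there is a polynomial $P^*$ of degree less than $s$ within $C'h^s=C'\tau$ of $F(\psi_y^{-1}\,\cdot\,,\psi_{y'}^{-1}\,\cdot\,)$ in this norm. Every pair of accurate probes in $O_{yy'}$ therefore satisfies

$$|D_{ij}-P^*(\pi_yv_i,\pi_{y'}v_j)|\le C'\tau.$$

Put $P=P_{yy'}-P^*$. Rescale by $h$ and use the equivalence of norms on polynomials of bounded degree. This gives a constant $\nu=\nu(k,\kappa,s)$ and points $x\in B(x_y,h)$, $x'\in B(x_{y'},h)$ such that $|P|\ge c'\|P\|$ whenever the arguments are within $2\nu h$ of $\psi_y(x)$ and $\psi_{y'}(x')$. By (iii), at least $c'Q_t$ accurate pairs in $O_{yy'}$ have such arguments.

Passing from $P^*$ to $P_{yy'}$ raises the absolute residual of an accurate pair by at least $|P|-C'\tau$. It lowers that of any other pair by at most $\|P\|$. Since $P_{yy'}$ is a minimiser,

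$$0\ \ge\ c'Q_t\|P\|-C'Q_t\tau-C\gamma Q_t\|P\|.$$

For small $\gamma$ this gives $\|P\|\le C'\tau$. Clipping to $[0,1]$ can only reduce the error. □

### 4.5 Completing the induction

*Proof of Theorem 1.* The constants $r_0,\alpha,b,b_1,a,K,\beta$ have been fixed in terms of $k$ and $\kappa$. Choose the others in this order.

1. Lemma 7 and (13) bound the errors of the new labels by $\|e\|_q\le C\lambda\varepsilon_t$. Choose $\lambda$ so that $C\lambda\le1/2$.
2. Choose $\delta_0$ so that Lemmas 4 and 7 apply, and so that the acceptance probability in Lemma 6 is at least $3/4$. This depends only on $k$ and $\kappa$.
3. Choose $\gamma$ and $\theta$ as in Lemma 8, with $\theta$ so small that the new table has accuracy $C'\tau_t\le\lambda\varepsilon_t/2$.
4. Choose $n_*$ so that $C\varepsilon_t/\sqrt{n_*}\le\gamma\tau_t/2$ in Lemma 6. This is possible because $\tau_t/\varepsilon_t=\theta\lambda$ is constant.
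5. Choose $C_0\ge2/\gamma$ large enough for Lemma 8, and so that $\sigma\le1/C_0$ is small enough for Lemma 4.

The initial state satisfies (I$_0$). On the events of Lemmas 4 and 7, Lemmas 6 and 8 show that (I$_t$) implies (I$_{t+1}$) with conditional probability at least $1-1/N$. There are $O(\log N)$ rounds, so (I$_T$) holds with high probability. Also $\varepsilon_T\le C'\varepsilon_*$.

The final pass uses the fresh matrix $A^6$. As in Lemma 6, points are rejected independently, each with probability at most $p=Ce^{-cd}\le1/4$. By Chebyshev's inequality, more than $\sqrt p\,N$ are rejected with probability at most $4/N$. After enlarging $\delta_0$, this gives the stated size of $\hat S$.

Let $\deg_j$ be the $j$-th column sum of $A^6$. These sums are independent, and $\|\deg/d\|_2\le2$ with high probability. Since $q\ge4$, the Cauchy–Schwarz inequality gives

$$\frac1N\sum_{i\in\hat S}\bar e_i^{\,2}\le\frac2N\sum_j\frac{\deg_j}d\,e_j^2\le4\varepsilon_T^2.$$

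Hence $N^{-1}\sum_{\hat S}\tilde e_i^{\,2}\le C\varepsilon_T^2$, by Lemma 5(b). The estimate $\hat D_{ij}=f(\tilde z_i,\tilde z_j)$ has error at most $\tilde e_i+\tilde e_j+\varepsilon_T$. This proves (1). □

*Proof of Corollary 2.* Let $r$ be less than the injectivity radius. Choose a smooth nondecreasing $\chi$ on $[0,\infty)$ which equals $t^2$ for $t\le r/2$ and is constant for $t\ge r$, and apply it to the observations. The function $F=\chi\circ\rho$ is smooth. By Proposition 3 it is admissible of every order, with the same $\kappa$. (We suppress the fixed rescaling.)

Run the algorithm with order $s$, and write $\varepsilon=\varepsilon_T\le C'(\log N/N)^{s/2k}$. By the preceding proof, the final table has accuracy $\varepsilon$, and $\tilde e_i\le C\sqrt N\varepsilon$ for every $i\in\hat S$.

Call a pair of nodes a *link* if its length $\sqrt{f(z,z')}$ is at most $r/3$. For large $N$, the length of a link is within $\sqrt\varepsilon$ of $\rho(\bar z,\bar z')$. Every pair whose sites are within $r/4+2\varepsilon$ is a link.

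Estimate $\rho(x_i,x_j)$ by the shortest chain of at most $\lceil4\operatorname{diam}(M)/r\rceil$ links from $\tilde z_i$ to $\tilde z_j$. The triangle inequality bounds this estimate from below. Subdividing a minimal geodesic and rounding to sites bounds it from above. In both directions the error is at most $C'(\sqrt\varepsilon+\sqrt N\varepsilon)$, which is below $N^{-B}$ once $s$ is large enough. □

### 4.6 A lower bound and a counterexample

The term $\sigma$ in (1) is necessary, since $F$ and $(1-\sigma)F$ can produce the same data. The other term is necessary up to its logarithm.

**Theorem 9** *For all positive integers $k,s$ there is a family of admissible triples of order $s$, with common constants, with the following property. Let $1\le\delta\le\sqrt N$ and $\sigma=0$. Consider any algorithm that returns at least $N/2$ points, even one that is told $M$ and all the positions. For some member of the family, the left side of (1) is at least $c'(\delta N)^{-s/2k}$ with probability at least $1/2-o(1)$.*

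*Proof.* Take the torus $\mathbb R^k/\mathbb Z^k$ with uniform measure, and let $F_0(x,y)=\sum_l\sin^2\pi(x_l-y_l)$. By Proposition 3, after rescaling it satisfies (A1)–(A3) with room to spare.

Cut the torus into cubes of side $h$, a small constant multiple of $(\delta N)^{-1/2k}$. In each cube $U$ place a scaled copy $\varphi_U$ of a fixed smooth bump, equal to 1 on 99% of the cube. Put

$$F(x,y)=F_0(x,y)+c'h^s\sum_{U,U'}\zeta_{UU'}\,\varphi_U(x)\varphi_{U'}(y).$$

The sum is over pairs of cubes at distance at least $1/100$, and the $\zeta_{UU'}=\zeta_{U'U}$ are independent random signs. For small $c'$, all these functions are admissible of order $s$ with common constants.

With high probability, each cube contains at most $2Nh^k$ points and at most $\delta N$ pairs are observed. The pairs of cubes containing an observation then account for at most $8\delta N^3h^{2k}\le N^2/100$ ordered pairs of points. At most $6N^2/100$ further pairs lie in nearby cubes or have an endpoint where the bump is not 1. So at least $N^2/8$ pairs in $\hat S\times\hat S$ have the value $F_0\pm c'h^s$, with a sign that affects no observation.

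Reversing all such signs preserves the data and the distribution of the signs. By the triangle inequality, the output has error at least $c'h^s/\sqrt8$ for one of the two sign patterns. Averaging over the signs completes the proof. □

Condition (A3) cannot simply be omitted. Let $M$ be the space of binary sequences $(x^0,x^1,\dots)$ with uniform measure. Put $\rho(x,y)=2^{-t}$, where $t$ is the first index at which $x$ and $y$ differ, and

$$F(x,y)=|x^0-y^0|\sum_{t\ge1}4^{-t}x^ty^t.$$

Then (A1) and (A2) hold with $k=1$.

For any fixed $\delta$ there is $t_0$ such that, with probability at least $0.99$, all the partners of a given point have digit 0 in some common place $1\le t\le t_0$. Flipping that digit of the point changes no observation. Yet it changes about a quarter of the point's row by at least $4^{-t_0}$, however large $N$ is.

## 5 Discussion

### 5.1 Landmark MDS

The division into a spectral step and a triangulation step comes from [1]. There the landmarks must affinely span the data, and a linear formula converts squared distances into coordinates. Here (A3) and the test (2) replace the spanning condition, and the table replaces the formula. Clusters are needed because a single landmark is compared with only about $\delta$ other points.

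### 5.2 Matrix completion

For well-conditioned incoherent matrices of bounded rank, Keshavan, Montanari and Oh [5] obtain error $O(\delta^{-1/2})$ at bounded degree and exact recovery at logarithmic degree. Gamarnik, Li and Zhang [13] reach any fixed accuracy from $O(N)$ entries in linear time. Ongie et al. [14] treat high-rank data lying on algebraic varieties.

Our Step 1 begins with a spectral estimator of the kind studied in [5–7]. Formula (3) is a control variate, and corresponds to the gradient step of singular value projection [15]. The new ingredients are a nonparametric table in place of the rank constraint, and the analysis that lets a single graph of bounded degree serve at every scale.

### 5.3 Manifold reconstruction and rigidity

Fefferman et al. [8] and Huang, Jiradilok and Mossel [9, 10] recover unknown geometry from incomplete distances, and averaging over clusters appears in their work. They allow random noise of constant size, under which individual points cannot be located with vanishing error at bounded degree. We treat bounded errors and make no attempt to average them away. The charts and polynomial fits in Step 4 are standard tools of manifold estimation; see [16].

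In the Euclidean plane, a random graph of large constant degree is known to have a giant rigid component [17]. Corollary 2 is an approximate, algorithmic counterpart in which the ambient geometry is unknown as well.

## Conclusion

Landmark MDS showed that a bounded number of distances per point determines a Euclidean data set, provided the user chooses which distances to measure. We have shown that a bounded number still suffices, for all but a small fraction of the points, when the pairs are random and the space is curved and unknown.

The result is theoretical. The threshold $\delta_0$ is large, the tuning constants require prior bounds on the geometry, and the algorithm has not been tested numerically. Finding the smallest sufficient degree, and reaching it with a fast algorithm, remain open problems.

## References

[1] V. de Silva and J. B. Tenenbaum, "Sparse multidimensional scaling using landmark points," technical report, Stanford University, 2004.

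[2] M. Steyvers, R. Shiffrin, and D. Nelson, "Word association spaces for predicting semantic similarity effects in episodic memory," in *Experimental Cognitive Psychology and its Applications*. American Psychological Association, 2005.

[3] J. C. Platt, "Fast embedding of sparse music similarity graphs," in *Advances in Neural Information Processing Systems 16*, 2004.

[4] A. Frieze and W. Pegden, "Traveling in randomly embedded random graphs," arXiv:1411.6596, 2014.

[5] R. H. Keshavan, A. Montanari, and S. Oh, "Matrix completion from a few entries," *IEEE Transactions on Information Theory*, vol. 56, pp. 2980–2998, 2010.

[6] S. Chatterjee, "Matrix estimation by universal singular value thresholding," *Annals of Statistics*, vol. 43, pp. 177–214, 2015.

[7] J. Xu, "Rates of convergence of spectral methods for graphon estimation," in *International Conference on Machine Learning*, 2018.

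[8] C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan, "Reconstruction of a Riemannian manifold from noisy intrinsic distances," *SIAM Journal on Mathematics of Data Science*, vol. 2, pp. 770–808, 2020.

[9] H. Huang, P. Jiradilok, and E. Mossel, "Denoising distances beyond the volumetric barrier," arXiv:2604.00432, 2026.

[10] H. Huang, P. Jiradilok, and E. Mossel, "Denoising distances in metric measure spaces," arXiv:2606.18301, 2026.

[11] C. M. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures & Algorithms*, vol. 51, pp. 538–561, 2017.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[13] D. Gamarnik, Q. Li, and H. Zhang, "Matrix completion from O(n) samples in linear time," in *Conference on Learning Theory*, 2017.

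[14] G. Ongie, R. Willett, R. D. Nowak, and L. Balzano, "Algebraic variety models for high-rank matrix completion," in *International Conference on Machine Learning*, 2017.

[15] P. Jain, R. Meka, and I. Dhillon, "Guaranteed rank minimization via singular value projection," in *Advances in Neural Information Processing Systems 23*, 2010.

[16] E. Aamari and C. Levrard, "Nonasymptotic rates for manifold, tangent space and curvature estimation," *Annals of Statistics*, vol. 47, pp. 177–204, 2019.

[17] S. P. Kasiviswanathan, C. Moore, and L. Theran, "The rigidity transition in random graphs," in *ACM-SIAM Symposium on Discrete Algorithms*, 2011.
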